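\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}

\title[Consensus and synchronization with unbounded delays]
{Consensus and synchronization in stochastically switching networks with unbounded delays and unequal self-delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear averaging in a finite network whose weights and delays form an adapted process. Lu, Atay and Jost obtained almost sure consensus for bounded delays, given uniformly positive instantaneous self-links and a uniform spanning tree condition on the conditionally expected coupling. We show that the bound on the delays can be replaced by a summable bound on their tails, uniform in time, and that summability cannot be relaxed. Each agent may also have its own constant self-delay. Under a spanning tree condition on a lifted graph, the agents then synchronize to a periodic trajectory. For i.i.d.\ switching we characterize consensus in probability with no assumption on self-links, and we characterize almost sure consensus when the mean graph is strongly connected or the nonzero weights are bounded below. For i.i.d.\ switching with self-links of constant delay, mean square synchronization is equivalent to a condition on the graph and its cycles, even if the delays have infinite mean.
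\end{abstract}

\maketitle

\section{Introduction}

In a consensus algorithm, agents seek a common value by repeatedly averaging the values available to them. Such algorithms describe the pooling of opinions \cite{DeG} and underlie many methods of distributed computation \cite{BT}. With $m$ agents and a changing network, the simplest version is $x^t=A(t)x^{t-1}$, where $x^t\in\mathbb R^m$ and $A(t)$ is a stochastic matrix. If the value sent by agent $j$ reaches agent $i$ with a delay $\tau_{ij}(t)\ge0$, this becomes
\begin{equation}\label{point}
x_i^t=\sum_{j=1}^m A_{ij}(t)\,x_j^{t-1-\tau_{ij}(t)},\qquad i=1,\dots,m.
\end{equation}
When the delays are bounded, one can stack finitely many past states and work with products of stochastic matrices. Delays caused by queues or retransmissions have no such bound, and this reduction is then unavailable.

We consider the more general system
\begin{equation}\label{sys}
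x^t=\sum_{k=1}^{\infty}A^k(t)\,x^{t-k},\qquad t\ge1.
\end{equation}
The superscript $k$ is the \emph{lag}, and $k-1$ is the \emph{delay}. Throughout, $\{\F^t\}_{t\ge0}$ is a filtration of a probability space $(\Omega,\F,\PP)$, the matrices $A^k(t)$ are nonnegative and $\F^t$-measurable, and $A(t)=\sum_kA^k(t)$ is stochastic. The initial data are $x_i^t=\varphi(i,t)$ for $t\le0$, where the \emph{history} $\varphi$ is a bounded function. We also fix an integer $P\ge1$ such that
\[
A^k(t)=0\quad\text{unless $P$ divides $k$}.
\]
The choice $P=1$ is always allowed.

\textbf{Related work.} For deterministic switching with self-links, consensus follows from uniformly recurring spanning trees \cite{Mor,CMA}, and it survives bounded delays \cite{XW}. Weaker connectivity conditions and missing self-links are treated in \cite{PC,Now}. Without delays, exact criteria are known for stationary ergodic matrices with positive diagonals \cite{TJ}, and sufficient conditions are known for more general processes \cite{LLC,QCA}.

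The closest work is that of Lu, Atay and Jost \cite{LAJ}, whose model is (\ref{sys}) with bounded lags, up to a shift of indices. Their Theorem 3.2 gives almost sure consensus if $A^1(t)\ge\mu I$ with $\mu>0$ and the conditional expectation of $A(n+1)+\dots+A(n+L)$ has a spanning tree with uniformly positive weights. Their Theorem 3.4 gives periodic synchronization when all agents share one self-delay and a strong connectivity condition holds. The later result \cite[Theorem 6]{LLJC} also assumes bounded delays.

Unbounded memory has been studied in related models. For one agent with constant weights, (\ref{sys}) is the renewal equation \cite{EFP}. Lepsveridze and Mossel \cite{LM} found a sharp threshold for scalar averages whose weights are spread over the whole past, and \cite{PW} treats consensus with infinite fading memory. Redder, Ramaswamy and Karl \cite{RRK} used delays dominated by an integrable variable in distributed gradient descent. Their argument relies on vanishing step sizes, which (\ref{sys}) does not have. Models in which each individual copies one randomly chosen predecessor appear in \cite{HS,BGKS,DP}. If the distance to the predecessor has a tail of order $r^{-a}$, two ancestral lines merge almost surely for $a>1/2$ but not for $a<1/2$ \cite{HS,BGKS}.

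\textbf{Statement of contributions.} First, under the self-link and connectivity hypotheses of \cite[Theorem 3.2]{LAJ}, we prove almost sure consensus whenever the delays are stochastically dominated by one integrable variable. No independence or mixing is required of the delays, and integrability cannot be relaxed. This is a case of a theorem that also covers unequal constant self-delays and periodic synchronization, with a spanning tree condition on a lifted graph in place of strong connectivity (Theorems \ref{main} and \ref{adapted}). Under conditional tail bounds we obtain convergence rates, including the optimal order of the worst-case mean error for power-law tails.

Second, for i.i.d.\ switching we give a necessary and sufficient condition for consensus in probability from all bounded histories, without assuming self-links. We do the same for almost sure consensus if the mean graph is strongly connected or the nonzero weights are bounded below (Theorem \ref{iid}).

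Third, for i.i.d.\ switching with self-links of constant delay, we characterize mean square synchronization with no moment assumption on the delays (Theorem \ref{heavy}). In particular, the threshold $1/2$ of the copying models does not occur here.

Our methods build on several known ideas. We represent averaging by random copying, as in \cite{PVFT}, and use regeneration times in the manner of Comets, Fern\'andez and Ferrari \cite{CFF}. Lemma \ref{merge} adapts a counting argument for rooted graphs from \cite{CMA}. The proof of Theorem \ref{heavy} uses the extremal argument of \cite{EFP}, together with the device of computing variances from two walks in one environment, as for the random average process \cite{FF}.

Section 2 fixes notation and constructs the copying process. Section 3 states the results for adapted processes, and Section 4 those for i.i.d.\ and stationary switching. Section 5 contains the proofs and Section 6 concludes.

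\section{Preliminaries}

Intervals of time consist of integers. For $t\ge1$ and $r,s\ge0$, put
\begin{gather*}
\ell(t)=\sup\{k:A^k(t)\ne0\},\qquad
w(t,r)=\sum_{k>r}\sum_{i,j}A^k_{ij}(t),\\
\Phi(s,r)=\sum_{n\ge1}w(s+n,r+n-1).
\end{gather*}
Thus $w(t,r)$ is the weight given at time $t$ to delays of at least $r$. The quantity $\Phi(s,r)$ is the total weight that updates after time $s$ give to values from time $s-r$ or earlier. For a sequence $q(r)\ge0$, $r\ge1$, we write $Q(r)=\sum_{u\ge r}q(u)$.

\subsection{Probability theory}
Besides the Borel--Cantelli lemmas, Kolmogorov's zero--one law and the ergodic theorem, we use three classical results.

\begin{enumerate}[(F1)]
\item If $\xi_t$ is adapted and $\sum_t t^{-2}\E\xi_t^2<\infty$, then $n^{-1}\sum_{t\le n}(\xi_t-\E\{\xi_t|\F^{t-1}\})\to0$ almost surely \cite[Chapter 2]{HH}.
\item For a possibly delayed renewal process on the integers whose increments have infinite mean, the probability of a renewal at $n$ tends to $0$ \cite{EFP}.
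\item (Schur) If $p_n\in\ell^1$ and $\sum_zp_n(z)\varphi(z)$ converges for every bounded $\varphi$, then $p_n$ converges in $\ell^1$ \cite{Die}.
\end{enumerate}

\begin{lemma}\label{lln}
Let $Y_t$ be adapted, with nonnegative integer values. If $\PP\{Y_t\ge u|\F^{t-1}\}\le p(u)$ for all $t,u\ge1$, with $p$ summable, then $\limsup_n n^{-1}\sum_{t\le n}Y_t\le\sum_up(u)$ almost surely.
\end{lemma}

\begin{proof}
Let $\xi_t=Y_t\mathbf 1\{Y_t\le t\}$. By Borel--Cantelli, $\xi_t=Y_t$ for all large $t$. Moreover $\E\{\xi_t|\F^{t-1}\}\le\sum_up(u)$ and $\sum_tt^{-2}\E\xi_t^2\le\sum_tt^{-2}\sum_{u\le t}2up(u)\le4\sum_up(u)$. Apply (F1).
\end{proof}

\subsection{Matrices, graphs and links}
The \emph{graph} of a nonnegative matrix $B$ has an edge from $j$ to $i$ when $B_{ij}>0$. Its \emph{$\delta$-graph} keeps the edges with $B_{ij}\ge\delta$. A \emph{root} is a vertex from which all vertices are accessible, and a graph \emph{has a spanning tree} if it has a root. This happens exactly when any two vertices are accessible from a common vertex. The roots then form a strongly connected set that receives no edge from outside. A graph with no root has two disjoint nonempty sets of vertices, each receiving no edge from outside.

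A \emph{site} is a pair $v=(i,t)$ of an agent and a time $t\in\mathbb Z$, and $x(v)=x_i^t$. The site is \emph{initial} if $t\le0$. Two sites are \emph{congruent} if their times agree modulo $P$. The \emph{link} from $(j,t-k)$ to $(i,t)$ has \emph{type} $(i,j,k)$ and \emph{weight} $A^k_{ij}(t)$. Paths of links may have length zero.

A set $\HH$ of types, with lags divisible by $P$, is viewed as a multigraph on the agents in which $(i,j,k)$ is an edge from $j$ to $i$ of lag $k$. We call $\HH$ \emph{$P$-primitive} if it has a root and the total lags of the closed walks through that root have greatest common divisor $P$. This divisor is the same for all roots. An additive semigroup of positive integers contains all large multiples of its greatest common divisor. Hence, in a $P$-primitive set,
\begin{equation}\label{walks}
\begin{gathered}
\text{there is $n_0$ such that every root is joined to every agent}\\
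\text{by a walk of total lag $n$, for each multiple $n\ge n_0$ of $P$.}
\end{gathered}
\end{equation}

\subsection{Convergence and ancestral lines}

\begin{definition}
System (\ref{sys}) \emph{synchronizes to a $P$-periodic trajectory} almost surely (or in probability) if, for every deterministic history, there is a random $P$-periodic real sequence $\alpha^t$ with $x_i^t-\alpha^t\to0$ almost surely (or in probability) for all $i$. For $P=1$ we say that it \emph{reaches consensus}. It \emph{synchronizes in mean square} if $\E|x_i^t-x_j^t|^2\to0$ for all $i,j$ and every deterministic history.
\end{definition}

Let $e(t)$ be the supremum of $|x(v)-x(v')|$ over all congruent sites $v,v'$ with times at least $t$ and all histories with values in $[0,1]$. If $e(t)\to0$, the system synchronizes to a $P$-periodic trajectory for all histories simultaneously, including random ones.

Enlarge the probability space by independent uniform variables $U_{i,t}$, $t\ge1$, independent of $\F$. Let $\G^t$ be generated by $\F^t$ and the $U_{i,u}$ with $u\le t$. Using $U_{i,t}$, the site $(i,t)$ chooses $(j,t-k)$ as its \emph{parent} with probability $A^k_{ij}(t)$. Given $\F$, these choices are independent. The \emph{line} of $v$ consists of $v$, its parent, and so on. Its members are the \emph{ancestors} of $v$, and it ends at an initial site $o(v)$. Put
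\[
\rho(v,z)=\PP\{o(v)=z|\F\}.
\]
Let $T\in[1,\infty]$ be the least $t\ge1$ such that $o(v)=o(v')$ for all congruent $v,v'$ with times at least $t$. For $s\ge K\ge R\ge1$, define two events:
\begin{itemize}
\item $M_s=M_s(R,K)$: any two congruent sites with times in $(s-R,s]$ have a common ancestor with time at least $s-K$;
\item $N_s=N_s(R)$: no site with time greater than $s$ has a parent with time at most $s-R$.
\end{itemize}
The first depends only on the choices made at times in $(s-K,s]$, and the second only on those made after $s$.

\begin{lemma}\label{dual}
We have $x(v)=\sum_z\rho(v,z)\varphi(z)$ and
\[
e(t)\le\PP\{T>t|\F\},\qquad M_s\cap N_s\subset\{T\le s\},\qquad
\PP\{N_s|\F\}\ge1-\Phi(s,R).
\]
In particular, $e(t)\to0$ almost surely if $T<\infty$ almost surely.
\end{lemma}

\begin{proof}
Conditioning on the parent of $v$ shows that $\E\{\varphi(o(v))|\F\}$ solves (\ref{sys}) with history $\varphi$. This gives the representation and the bound on $e(t)$. On $N_s$, every site with time at least $s$ has a congruent ancestor with time in $(s-R,s]$, which gives the inclusion. The last inequality is a union bound.
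\end{proof}

\section{Main results}

We begin with a general criterion that does not involve self-links. It uses a merging condition and a conditional tail bound.

\begin{enumerate}
\item[$\mathbf M$:] For every $R$ there are $K\ge R$ and $\eta>0$ such that $\PP\{M_s(R,K)|\F^{s-K}\}\ge\eta$ almost surely for all $s\ge K$.
\item[$\mathbf D^*$:] There is a summable sequence $q$ such that $\E\{w(t,r)|\F^{t-1}\}\le q(r)$ almost surely for all $t,r\ge1$.
\end{enumerate}

\begin{theorem}\label{basic}
Under $\mathbf M$ and $\mathbf D^*$, $T<\infty$ and $e(t)\to0$ almost surely. Moreover:
\begin{enumerate}[(i)]
\item If $0<Q(r)\le cQ(2r)$ for some $c$ and all $r\ge1$, then $\E e(t)=O(Q(t))$.
\item If $\PP\{\ell(t)>r|\F^{t-1}\}\le q(r)$ almost surely for all $t,r\ge1$, then there is a constant $\lambda>0$ such that, almost surely, $e(t)\le\exp(-\lambda t)$ for all large $t$.
\end{enumerate}
\end{theorem}

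The proof is in Section 5.1.

\subsection{Consensus and synchronization with unbounded delays}
Let agent $i$ have a self-link of constant lag $d_i$, a multiple of $P$. The self-link is instantaneous if $d_i=1$. Further self-links with other lags are allowed.

A \emph{phase} is a set of sites of the form $\{(i,t):t\equiv r\bmod d_i\}$. There are $h=\sum_id_i$ phases. For phases $a,a'$, let $\hat A_{aa'}(t)$ be the total weight of the links that start in $a'$ and end at time $t$ in $a$. Let $V_p$ be the set of phases whose times are congruent to $p$ modulo $P$. A graph on the phases is \emph{$P$-rooted} if its restriction to each of $V_1,\dots,V_P$ has a spanning tree. If all $d_i=1$, then $\hat A(t)=A(t)$ and this is the usual spanning tree property.

The following conditions only ask that certain events have high probability, uniformly in time.
\begin{enumerate}
\item[$\mathbf B$:] $\sup_t\PP\{\min_iA^{d_i}_{ii}(t)<\mu\}\to0$ as $\mu\downarrow0$.
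\item[$\mathbf C$:] For every $\beta>0$ there are $L$ and $\delta>0$ such that, for each $n\ge0$, the $\delta$-graph of $\sum_{t=n+1}^{n+L}\hat A(t)$ is $P$-rooted with probability at least $1-\beta$.
\item[$\mathbf D$:] For every $\varepsilon>0$, $\sup_s\PP\{\Phi(s,r)>\varepsilon\}\to0$ as $r\to\infty$.
\end{enumerate}

\begin{theorem}\label{main}
Under $\mathbf B$, $\mathbf C$ and $\mathbf D$, $e(t)\to0$ almost surely. Thus (\ref{sys}) synchronizes almost surely to a $P$-periodic trajectory, and reaches consensus if $P=1$.
\end{theorem}

The proof is in Section 5.2. The connectivity hypothesis of \cite[Theorem 3.2]{LAJ} is the case $d_1=\dots=d_m=1$ of the next condition.
\begin{enumerate}
\item[$\mathbf C^*$:] There are $L$ and $\delta>0$ such that the $\delta$-graph of $\E\{\sum_{t=n+1}^{n+L}\hat A(t)|\F^n\}$ is $P$-rooted almost surely for all $n\ge0$.
\end{enumerate}

\begin{theorem}\label{adapted}
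Assume $\mathbf C^*$, and let $A^{d_i}_{ii}(t)\ge\mu$ for a constant $\mu>0$ and all $i,t$.
\begin{enumerate}[(i)]
\item If $\sum_{r\ge1}\sup_t\E w(t,r)<\infty$, then $e(t)\to0$ almost surely.
\item If $\mathbf D^*$ holds, then so does $\mathbf M$, and Theorem \ref{basic} applies.
\end{enumerate}
\end{theorem}

The proof is in Section 5.3. For system (\ref{point}), part (i) applies as soon as $\PP\{\tau_{ij}(t)\ge r\}\le\PP\{\tau\ge r\}$ for all $i,j,t,r$ and one integrable variable $\tau$. If this domination holds conditionally on $\F^{t-1}$, the convergence is almost surely exponential. If in addition $\PP\{\tau\ge r\}=O(r^{-a})$ with $a>1$, then $\E e(t)=O(t^{1-a})$. Bounded delays with $d_i=1$ give \cite[Theorem 3.2]{LAJ}.

\begin{example}\label{sharp}
Neither summability nor the order $Q(t)$ can be improved. Let $q(r)\in[0,1]$ decrease to $0$, and let $\tau_t$ be i.i.d.\ with $\PP\{\tau_t\ge r\}=q(r)$. Consider
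\[
x_1^t=x_1^{t-1},\qquad x_2^t=\tfrac12(x_2^{t-1}+x_1^{t-1}),\qquad
x_3^t=\tfrac12(x_3^{t-1}+x_2^{t-1-\tau_t})
\]
with the constant history $(0,1,0)$. The graph is fixed and has a spanning tree, the self-links are instantaneous, and $\E w(t,r)=q(r)/2$. We have $x_1^t=0$ for all $t$, while $x_3^t\ge1/2$ whenever $\tau_t\ge t$. If $q$ is not summable, this happens infinitely often almost surely, so $x_3^t-x_1^t$ does not tend to $0$. If $q$ is summable, then
\[
\E e(t)\ge\tfrac12\PP\{\tau_u\ge u\text{ for some }u\ge t\}\ge\tfrac12\big(1-\exp(-Q(t))\big),
\]
which is of order $Q(t)$.

Bounded means are not enough either. Take independent $\tau_t$, equal to $t$ with probability $1/(t\log t)$ for $t\ge2$ and to $0$ otherwise. Then $\E\tau_t\to0$, yet consensus fails almost surely.
\end{example}

We now compare with \cite[Theorem 3.4]{LAJ}. There all $d_i$ equal one number $d$, and the links with lag divisible by $d$ are strongly connected in conditional mean. In addition, lags congruent to $k_1,\dots,k_J$ modulo $d$ have uniformly positive conditional mean weight at every time, with $\gcd(d,k_1,\dots,k_J)=P$. We read the strong connectivity as holding within each residue class of times modulo $d$, which is automatic for i.i.d.\ switching. Some such requirement is needed: if $P=2$ and the agents communicate only at even times, their states at odd times need not agree. With this reading, phases with the same residue are mutually accessible, and some edge leads from residue $r-k_j$ to residue $r$ for all $r,j$. So each $V_p$ is strongly connected and $\mathbf C^*$ holds. Theorem \ref{adapted} therefore removes the common self-delay, the strong connectivity and the bound on the delays.

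\subsection{Consensus and synchronization without self-links}
Without self-links, the mean graph does not decide consensus. Let $m=2$, let all lags be $1$, and let the $A(t)$ be independent and equally likely to be either permutation matrix. The mean graph is complete, but the two values are only ever exchanged. (Thus \cite[Theorem 3.1]{LAJ}, which assumes only a rooted aperiodic mean graph, needs a further hypothesis. Our proofs do not use it.) Independence between the agents removes this obstruction.

\begin{proposition}\label{prop}
Let $\HH$ be $P$-primitive and $\delta>0$. Suppose that $\E\{A^k_{ij}(t)|\F^{t-1}\}\ge\delta$ almost surely for all $(i,j,k)\in\HH$ and all $t$.
\begin{enumerate}[(i)]
\item Condition $\mathbf C^*$ holds for any multiples $d_1,\dots,d_m$ of $P$.
\item If, for each $t$, the $m$ rows $(A^k_{ij}(t))_{j,k}$ are conditionally independent given $\F^{t-1}$, then $\mathbf M$ holds. Under $\mathbf D^*$, Theorem \ref{basic} then applies with no assumption on self-links.
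\end{enumerate}
\end{proposition}

The proof is in Section 5.4.

\section{Applications}

First let the arrays $(A^k(t))_{k\ge1}$ be i.i.d.\ in $t$, with their natural filtration. Write $\bar A^k=\E A^k(1)$ and $\bar A=\sum_k\bar A^k$. The mean delay of agent $i$ is
\[
\bar\tau_i=\sum_{j,k}(k-1)\bar A^k_{ij}.
\]
Let $\HH$ be the set of types with $\bar A^k_{ij}>0$, and call links of these types \emph{possible}. The weights are \emph{bounded below} if, for some constant $\kappa\in(0,1]$, they all lie in $\{0\}\cup[\kappa,1]$. The following condition depends only on which weights can be positive together.
\begin{enumerate}
\item[$\mathbf E$:] Any two congruent sites can be reached from a common site by two paths of possible links with the following property. Whenever a link of type $(i,j,k)$ on one path and a link of type $(i',j',k')$ on the other end at the same time, $\E\{A^k_{ij}(1)A^{k'}_{i'j'}(1)\}>0$.
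\end{enumerate}
Condition $\mathbf E$ implies that the graph of $\bar A$ has a spanning tree.

\begin{theorem}\label{iid}
Let the switching be i.i.d.
\begin{enumerate}[(i)]
\item System (\ref{sys}) synchronizes to a $P$-periodic trajectory in probability if and only if $\mathbf E$ holds and $\bar\tau_i<\infty$ for every root $i$ of the graph of $\bar A$.
\item If $\mathbf E$ holds and $\bar\tau_i<\infty$ for all $i$, then $e(t)\to0$ almost surely, and exponentially fast if the weights are bounded below. Conversely, these two conditions are necessary for almost sure synchronization to a $P$-periodic trajectory if the graph of $\bar A$ is strongly connected or the weights are bounded below.
\item Suppose that the rows are independent, or that there are lags $d_i$ with $A^{d_i}_{ii}(1)>0$ almost surely for all $i$. Then $\mathbf E$ holds if and only if $\HH$ is $P$-primitive.
\end{enumerate}
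\end{theorem}

The proof is in Section 5.5. The converse in (ii) needs some restriction, since $x_1^t=x_1^{t-1}$, $x_2^t=\sum_kp_kx_1^{t-k}$ reaches consensus for every probability vector $(p_k)$.

By (i), an infinite mean delay at a root prevents convergence for some history. The agents may still agree with one another.

\begin{theorem}\label{heavy}
Let the switching be i.i.d., and suppose that there are lags $d_i$ with $A^{d_i}_{ii}(1)>0$ almost surely for all $i$. Let $P$ be the greatest common divisor of all lags in $\HH$. Then, whatever the tails of the delays, (\ref{sys}) synchronizes in mean square if and only if $\HH$ is $P$-primitive. For instantaneous self-links, this says that the graph of $\bar A$ has a spanning tree.
\end{theorem}

The proof is in Section 5.6. Second, let the arrays be stationary and ergodic, with $\bar A$ defined as before. This includes switching driven by a stationary ergodic Markov chain. The uniform ergodicity assumed in \cite[Section 4]{LAJ} is not needed.

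\begin{corollary}\label{stat}
Let the switching be stationary and ergodic, with $A^1_{ii}(1)>0$ almost surely for all $i$.
\begin{enumerate}[(i)]
\item If the graph of $\bar A$ has a spanning tree and $\Phi(0,0)<\infty$ almost surely, then (\ref{sys}) reaches consensus almost surely.
\item Let the weights be bounded below. Then almost sure consensus holds if and only if the graph of $\bar A$ has a spanning tree and $t-\ell(t)\to\infty$ almost surely. In that case $e(t)\to0$ exponentially fast almost surely.
\end{enumerate}
\end{corollary}

The proof is in Section 5.7. As an illustration, let $\tau_t$ in Example \ref{sharp} be the time since the last point of a stationary renewal process whose increments have finite mean and infinite variance. This is an ergodic Markov chain with $\E\tau_t=\infty$ and $t-\tau_t\to\infty$. The network reaches consensus exponentially fast, although i.i.d.\ delays with the same marginal law destroy almost sure consensus.

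\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{basic}}
Choose $R$ with $Q(R)\le1/2$, take $K$ and $\eta$ from $\mathbf M$, and put $\theta=1-\eta/2$. Since the $U_{i,t}$ are independent of each other and of $\F$, we have $\PP\{M_s|\G^{s-K}\}\ge\eta$. Likewise, given $\G^{t-1}$, the probability that some site at time $t$ chooses a lag greater than $r$ is at most $q(r)$. Hence $\PP\{N_s|\G^s\}\ge1-Q(R)\ge1/2$.

Define stopping times for $\{\G^t\}$ as follows. Let $S_0=0$. If $S_n<\infty$, put $s=S_n+K$. If $M_s$ fails, let $S_{n+1}=s$. Otherwise, let $S_{n+1}$ be the first time after $s$ at which a site chooses a parent with time at most $s-R$. If there is no such time, $S_{n+1}$ and all later terms are infinite. On $\{S_n<\infty\}$ we have, for integers $a\ge1$,
\begin{equation}\label{trial}
\PP\{S_{n+1}<\infty|\G^{S_n}\}\le\theta,\qquad
\PP\{K+a<S_{n+1}-S_n<\infty|\G^{S_n}\}\le Q(a).
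\end{equation}
Thus $\PP\{S_n<\infty\}\le\theta^n$. If $S_n$ is the last finite term, then $T\le S_n+K$ by Lemma \ref{dual}. So $T<\infty$ and $e(t)\to0$ almost surely.

(i) For $t\ge K$,
\[
\E e(t)\le\PP\{T>t\}\le\sum_{n\ge1}\PP\{t-K<S_n<\infty\}.
\]
Let $n\le t/(4K)$ and $a=\lfloor t/(2n)\rfloor$. Then $n(K+a)\le t-K$, so on the $n$th event one of the first $n$ increments exceeds $K+a$. By (\ref{trial}), that event has probability at most $n\theta^{n-1}Q(a)$. Since $t\le4na$, the doubling hypothesis gives $Q(a)\le c^{\lceil\log_2(4n)\rceil}Q(t)$. These terms therefore sum to $O(Q(t))$. The remaining terms sum to $O(\theta^{t/(4K)})$. This is also $O(Q(t))$, because doubling bounds $Q(t)$ below by a constant times a power of $t$.

(ii) The event $H_s=\{\PP\{M_s|\F\}\ge\eta/2\}$ belongs to $\F^s$, and $\PP\{H_s|\F^{s-K}\}\ge\eta/2$ by $\mathbf M$. Call $s\ge K$ \emph{good} if $H_s$ holds and $\ell(s+j)<R+j$ for all $j\ge1$. We show that the good times have positive lower density.

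Choose $R'$ with $Q(R')\le\eta/16$, and let
\[
E_s=H_s\cap\{\ell(s+j)<R+j\text{ for }1\le j\le R'\}.
\]
Then $E_s\in\F^{s+R'}$ and $\PP\{E_s|\F^{s-K}\}\ge\eta/4$. Applying (F1) along each residue class modulo $K+R'$ shows that, almost surely, the times at which $E_s$ holds have lower density at least $\eta/4$.

If $E_s$ holds and $s$ is not good, there is $t$ with $R'<t-s<\ell(t)$. Each $t$ accounts for at most $Y_t=(\ell(t)-R')^+$ such values of $s$. Almost surely all $\ell(t)$ are finite, and by Borel--Cantelli $\ell(t)\le t/2$ for all large $t$. For large $n$, the number of such $s\le n$ is therefore at most $\sum_{t\le2n}Y_t$. By Lemma \ref{lln}, these times have upper density at most $2Q(R')\le\eta/8$. Hence the good times have lower density at least $\eta/8$.

For large $n$ there are thus at least $\eta n/(9K)$ good times $s\le n$ at mutual distance at least $K$. Given $\F$, the corresponding events $M_s$ are independent and have probability at least $\eta/2$, and the events $N_s$ have probability one. Lemma \ref{dual} gives $e(n)\le(1-\eta/2)^{\eta n/(9K)}$. \qed

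\subsection{Proof of Theorem \ref{main}}
We first bound the merging probability for a fixed realization of the weights.

\begin{lemma}\label{merge}
Let $R,L\ge1$, $r\ge\max_id_i$ and $\delta,\mu\in(0,1]$. Put $K=h^2(L+r)+R$ and $\gamma=\min\{\mu,\delta/(2Lr)\}$. For $s\ge K$, let $t_b=s-K+b(L+r)$ and $I_b=(t_b-L,t_b]$. Then $\PP\{M_s(R,K)|\F\}\ge\gamma^{mK}$ on the event that
\begin{enumerate}[(a)]
\item the $\delta$-graph of $\sum_{t\in I_b}\hat A(t)$ is $P$-rooted for $b=1,\dots,h^2$;
\item $w(t,r)\le\delta/(2L)$ for all $t\in I_1\cup\dots\cup I_{h^2}$;
\item $A^{d_i}_{ii}(t)\ge\mu$ for all $i$ and all $t\in(s-K,s]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider only sites with times in $(s-K,s]$. Say that $v$ is \emph{reachable} from $z$ if a path of links of weight at least $\gamma$ leads from $z$ to $v$. By (c), each site is reachable from the earlier sites of its phase.

Fix $p$. For $a\in V_p$, let $z_a$ be the earliest site of $a$. Let $W_a(b)$ be the set of phases in $V_p$ all of whose sites with times in $(t_b,s]$ are reachable from $z_a$. Then $a\in W_a(0)$ and $W_a(b-1)\subset W_a(b)$.

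Let $a$ be a root in $V_p$ of the graph in (a) for the block $I_b$, and suppose that $W_a(b-1)\ne V_p$. That graph has an edge from some $c\in W_a(b-1)$ to some $c'\in V_p\setminus W_a(b-1)$. By (b), links of lag at most $r$ contribute at least $\delta/2$ to this edge. There are at most $Lr$ such links, so one has weight at least $\gamma$. It starts in $c$ after time $t_b-L-r=t_{b-1}$ and ends in $c'$ by time $t_b$. Hence $c'\in W_a(b)$.

So $\sum_{a\in V_p}|W_a(b)|$ increases at every block until one of the sets equals $V_p$. The sum is positive and at most $h^2$, so $W_a(h^2)=V_p$ for some $a$. Since $t_{h^2}=s-R$, all sites in $(s-R,s]$ with time congruent to $p$ are reachable from this $z_a$.

For every site other than $z_a$ that is reachable from $z_a$, select one link of weight at least $\gamma$ into it from a reachable site. Do this for every $p$; different $p$ involve disjoint sets of sites. At most $mK$ links are selected, and they end at distinct sites. With conditional probability at least $\gamma^{mK}$, all these sites choose their parents along the selected links. Then $M_s$ holds.
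\end{proof}

\emph{Proof of Theorem \ref{main}.}
Fix $\varepsilon\in(0,1/2]$ and $\beta\in(0,1/4)$. We choose constants in the following order, so that each bound holds uniformly in $s$.

By $\mathbf D$, choose $R$ with $\PP\{\Phi(s,R)>\varepsilon\}\le\beta$. By $\mathbf C$, applied with $\beta/h^2$, choose $L$ and $\delta\le1$ so that (a) fails with probability at most $\beta$, whatever the value of $r$. Condition (b) concerns $h^2L$ times, a number that does not depend on $r$, and $w(t,r)\le\Phi(t-1,r)$. So $\mathbf D$ provides $r\ge\max_id_i$ for which (b) fails with probability at most $\beta$. This determines $K$. By $\mathbf B$, choose $\mu$ so that (c) fails with probability at most $\beta$.

Let $H'_s\in\F$ be the event that (a), (b), (c) and $\Phi(s,R)\le\varepsilon$ all hold. Then $\PP\{H'_s\}\ge1-4\beta$ for all $s\ge K$. Hence, with probability at least $1-4\beta$, the event $H'_s$ occurs for infinitely many $s$.

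Fix such a realization of the weights. The events $M_s$ and $N_s$ are conditionally independent, so Lemmas \ref{dual} and \ref{merge} give
\[
\PP\{M_s\cap N_s|\F\}\ge\gamma^{mK}/2\quad\text{for infinitely many }s.
\]
The event that $M_s\cap N_s$ occurs infinitely often thus has positive conditional probability. It is a tail event of the independent parent choices, because $M_s\cap N_s$ depends only on choices made after time $s-K$. By the zero--one law, its conditional probability is one.

It follows that $\PP\{T<\infty\}\ge1-4\beta$. Let $\beta\downarrow0$ and apply Lemma \ref{dual}. \qed

\subsection{Proof of Theorem \ref{adapted}}

\begin{lemma}\label{conn}
Assume $\mathbf C^*$, with $\delta\le1$. For every $\beta>0$ there is $L'$ such that, for all $n$, the $\delta/2$-graph of $\sum_{t=n+1}^{n+L'}\hat A(t)$ is $P$-rooted with conditional probability at least $1-\beta$ given $\F^n$.
\end{lemma}

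\begin{proof}
Let $L'=g2^{h^2}L$ for an integer $g$, and split $(n,n+L']$ into blocks of length $L$. Let $\Gamma_b$ be the graph that $\mathbf C^*$ associates with block $b$. It is known at the start of that block.

If an edge belongs to $\Gamma_b$, the corresponding entry of the sum of $\hat A(t)$ over the block lies in $[0,L]$ and has conditional mean at least $\delta$. It is therefore at least $\delta/2$ with conditional probability at least $\delta/(2L)$. Now condition successively on the first $g$ blocks whose graphs contain a given edge. The probability that there are $g$ such blocks, and that the entry is below $\delta/2$ in all of them, is at most $(1-\delta/(2L))^g$.

There are at most $2^{h^2}$ graphs on the phases, so some $P$-rooted graph occurs $g$ times among the $\Gamma_b$. Outside an event of conditional probability at most $h^2(1-\delta/(2L))^g$, all its edges belong to the $\delta/2$-graph of the full sum. Take $g$ large.
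\end{proof}

\emph{Proof of Theorem \ref{adapted}.}
We may decrease $\delta$ so that $\delta\le1$.

(i) Condition $\mathbf B$ is immediate, and $\mathbf C$ follows from Lemma \ref{conn}. With $q(r)=\sup_t\E w(t,r)$ we have $\E\Phi(s,r)\le Q(r)\to0$, which gives $\mathbf D$. Apply Theorem \ref{main}.

(ii) Fix $R$. By Lemma \ref{conn}, choose $L,\delta$ in Lemma \ref{merge} so that (a) fails with probability at most $1/4$ given $\F^{s-K}$. By $\mathbf D^*$ and Markov's inequality, choose $r$ so that the same is true of (b). Since (c) always holds, $\mathbf M$ follows with $\eta=\gamma^{mK}/2$. \qed

\subsection{Proof of Proposition \ref{prop}}
Let $i_0$ be a root of $\HH$.

(i) Take $L=\prod_id_i$. For every link with type in $\HH$, the graph in $\mathbf C^*$ has an edge from the phase of its start to the phase of its end. By (\ref{walks}), paths of such links lead from $(i_0,p)$ to $(i,t)$ for every $i$ and all large $t\equiv p\bmod P$. So the phase of $(i_0,p)$ is a root in $V_p$.

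(ii) Let $K=R+n_0+P$. For each $p$, choose a site $z_p$ of agent $i_0$ whose time is congruent to $p$ and lies in $[s-K,s-R-n_0]$. By (\ref{walks}), paths with types in $\HH$ lead from $z_p$ to all congruent sites in $(s-R,s]$. As in Lemma \ref{merge}, select one incoming link with type in $\HH$ for each site other than $z_p$ that such paths reach by time $s$, starting at another site so reached. The selection is deterministic, and $\PP\{M_s|\F\}$ is at least the product of the selected weights. Links selected at the same time lie in different rows. Conditioning successively on $\F^{s-1},\dots,\F^{s-K}$ gives $\PP\{M_s|\F^{s-K}\}\ge\delta^{mK}$. \qed

\subsection{Proof of Theorem \ref{iid}}
In this subsection and the next we may assume $P=1$. Indeed, the subsequences $(x^{Pn+p})_n$, $-P<p\le0$, solve $P$ separate i.i.d.\ systems with the same law, in which all lags are divided by $P$.

We also extend the weights and the parent choices to all $t\in\mathbb Z$ as an i.i.d.\ sequence, so that lines continue indefinitely. Then $o(v)$ is the first initial site on the line of $v$. A line visits each time at most once. After averaging over the weights, it is therefore a Markov chain that moves from $(i,t)$ to $(j,t-k)$ with probability $\bar A^k_{ij}$.

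\begin{lemma}\label{EM}
For i.i.d.\ switching, $\mathbf E$ implies $\mathbf M$.
\end{lemma}

\begin{proof}
Take the two paths that $\mathbf E$ provides for a pair of sites, and discard their parts before their latest common site. The remaining links end at distinct sites. By $\mathbf E$ and independence in time, they all have positive weight with positive probability. So the two sites have a common ancestor with positive probability.

We extend this to every finite set $W$ of sites by induction on $|W|$. For $u$ sufficiently far in the past, two given sites of $W$ have a common ancestor after time $u$ with positive probability. Follow each line from $W$ to its first site with time at most $u$. With positive probability, these sites form some fixed set $W'$ with $|W'|<|W|$. This event depends only on times after $u$, whereas the ancestry of $W'$ depends only on times up to $u$. The claim follows by independence and induction.

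Apply this to the sites in $(s-R,s]$. For large $K$ we get $\PP\{M_s(R,K)\}>0$. This probability does not depend on $s$, and $M_s$ is independent of $\F^{s-K}$.
\end{proof}

\begin{lemma}\label{nec}
Suppose that the arrays $(A^k(t))_k$ are identically distributed, not necessarily independent, and that the weights are bounded below. If (\ref{sys}) reaches consensus almost surely, then almost surely $\ell(t)<t$ for all large $t$.
\end{lemma}

\begin{proof}
The expected total weight of the links leaving a fixed site is at most $m$. So, almost surely, only finitely many links of positive weight leave each site. Now give the history independent symmetric values $\pm1$. By Fubini's theorem, almost every realization of the weights leads to consensus for almost every such history.

Fix a realization with both properties, and suppose that $\ell(t)\ge t$ infinitely often. Then there are distinct initial sites $z_n$, and sites $v_n$ with times tending to infinity, such that $\rho(v_n,z_n)\ge\kappa$. As functions of the signs, the $x(v_n)$ are bounded and converge almost everywhere, hence in $L^2$. The signs are orthonormal, so $\rho(v_n,\cdot)$ converges in $\ell^2$. Since the $z_n$ are distinct, this forces $\rho(v_n,z_n)\to0$, a contradiction.
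\end{proof}

\emph{Proof of Theorem \ref{iid}.}
\emph{Sufficiency in (ii).} The sequence $q(r)=\E w(1,r)$ has sum $\sum_i\bar\tau_i$. So Lemma \ref{EM} and Theorem \ref{basic} apply. If the weights are bounded below, then $\PP\{\ell(t)>r\}\le q(r)/\kappa$, and Theorem \ref{basic}(ii) applies with $q/\kappa$.

\emph{Sufficiency in (i).} The roots form a closed subsystem that satisfies $\mathbf E$ and has finite mean delays. By Theorem \ref{basic}, almost surely there is a site $z_*$ with $o(v)=z_*$ for all sufficiently late root sites $v$. The line of $(i,t)$ reaches a root after an almost surely finite total lag, whose law does not depend on $t$. Hence $\PP\{o(i,t)\ne z_*\}\to0$, and $x_i^t\to\E\{\varphi(z_*)|\F\}$ in $L^1$.

\emph{Necessity in (i).} By bounded convergence, $\E x_1^t=\sum_z\E\rho((1,t),z)\varphi(z)$ converges for every history. By (F3), the probability vectors $\E\rho((1,t),\cdot)$ converge in $\ell^1$. Choose an initial site $z=(j,u)$ at which the limit is positive, and let $\varphi$ be its indicator. Then $\rho((i,t),z)\to\alpha$ in probability for every $i$, with $\E\alpha>0$.

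For a site $v$, let $v+t$ denote its translate by $t$ in time. For any $v,v'$,
\[
\E\{\rho(v+t,z)\rho(v'+t,z)\}\to\E\alpha^2>0.
\]
So, for large $t$, some pair of paths from $z$ to $v+t$ and $v'+t$ has only positive weights with positive probability. Translating these paths back gives $\mathbf E$.

Suppose now that some root has infinite mean delay. The line of a root site $(i,t)$ stays among the roots. Its visits to a root $l$, measured backwards from $t$, form a delayed renewal process. The increments have infinite mean, because an excursion from $l$ takes a step from the root with infinite mean delay with positive probability. By (F2) and dominated convergence,
\[
\E\rho((i,t),z)=\sum_{t'\ge1}\sum_l\PP\{\text{the line of $(i,t)$ visits }(l,t')\}\,\bar A^{t'-u}_{lj}\to0.
\]
This contradicts $\E\alpha>0$.

\emph{Necessity in (ii).} Condition $\mathbf E$ follows from (i), and so does the finiteness of all $\bar\tau_i$ in the strongly connected case. If the weights are bounded below, Lemma \ref{nec} and the second Borel--Cantelli lemma give $\sum_t\PP\{\ell(1)\ge t\}<\infty$. Hence $\bar\tau_i\le\E\ell(1)<\infty$.

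\emph{Part (iii).} Assume $\mathbf E$, and let $i_0$ be a root. The sites $(i_0,0)$ and $(i_0,-1)$ are reached from a common site, belonging to some agent $j$. Preceding both paths by one walk from $i_0$ to $j$ gives closed walks whose total lags differ by $1$. So $\HH$ is $1$-primitive.

Conversely, let $\HH$ be $1$-primitive, and let $v,v'$ be sites. By (\ref{walks}), they are reached from a common site. Cut the two paths at their latest common site. Links that end at the same time then lie in different rows, which proves $\mathbf E$ for independent rows.

For the case of self-links, we build the paths backwards. From $v$, follow possible links to some site $(i_0,u)$, and then follow self-links of lag $d_{i_0}$. From $v'$, follow the almost surely positive self-links until the time is at most $u$. Then use (\ref{walks}) to reach $(i_0,u-nd_{i_0})$ for a large $n$. Of any two links ending at the same time, one has positive weight almost surely. This proves $\mathbf E$. \qed

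\subsection{Proof of Theorem \ref{heavy}}
Recall that $P=1$. Fix a history with $|\varphi|\le1$. By independence, $\bar x=\E x$ satisfies
\begin{equation}\label{mean}
\bar x^t=\sum_k\bar A^k\bar x^{t-k},\qquad t\ge1.
\end{equation}

\emph{Necessity.} If there is no root, take two disjoint sets of agents that receive no edge from outside. The history equal to $0$ on one and $1$ on the other prevents synchronization.

Otherwise, let $P'$ be the greatest common divisor of the total lags of the closed walks through a root $i_0$. All walks from $i_0$ to a root $i$ have the same total lag $\psi_i$ modulo $P'$. Hence $x_i^t=\mathbf 1\{t\equiv\psi_i\bmod P'\}$ solves (\ref{sys}) on the roots. Take a history that agrees with this solution. Synchronization gives $\bar x_i^t-\mathbf 1\{P'\mid t\}\to0$ for every agent $i$. Letting $t\to\infty$ along multiples of $P'$ in (\ref{mean}), we obtain $\sum_j\sum_{P'\mid k}\bar A^k_{ij}=1$ for every $i$. So $P'$ divides every lag in $\HH$, and $P'=1$.

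\emph{Sufficiency.} Write $v\sim v'$ if $\E|x(v+t)-x(v'+t)|\to0$ as $t\to\infty$. This is a translation invariant equivalence relation. Since $x$ is bounded, it suffices to show that all sites are equivalent. In Steps 1--4 we assume that all agents are roots. Put $d=\prod_id_i$.

\emph{Step 1: $\bar x(v+t)-\bar x(v'+t)\to0$ for all $v,v'$.} The bounded sequence $y^t=\bar x^t-\bar x^{t-d}$ satisfies (\ref{mean}) for $t>d$. Let $\lambda=\limsup_t\max_iy_i^t$, and choose $i$ and $t_n\to\infty$ with $y_i^{t_n}\to\lambda$. With $a=\bar A^{d_i}_{ii}>0$, Fatou's lemma gives
\[
y_i^t\le a\,y_i^{t-d_i}+(1-a)\lambda+o(1).
\]
By induction, $y_i^{t_n-jd_i}\to\lambda$ for each $j\ge0$. The sum $\sum_{j=0}^{J-1}y_i^{t_n-jd}$ telescopes, so $|J\lambda|\le2$ for all $J$, and $\lambda=0$. Applying this also to $-\varphi$ gives $y^t\to0$.

Let $g$ be any pointwise limit of translates $\bar x(\cdot+t_n)$ with $t_n\to\infty$. Then $g$ is $d$-periodic in time and satisfies (\ref{mean}) at every site. It attains its maximum and its minimum, and each of these values propagates backwards along possible links. By (\ref{walks}), any two sites are reached from a common site, so $g$ is constant. Step 1 follows by compactness.

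\emph{Step 2: a chain on pairs of sites.} If the two sites have different times, the later one moves as a single line does, and the other stays. If the pair is $((i,t),(i',t))$, which we call a \emph{tie}, it moves to $((j,t-k),(j',t-k'))$ with probability $\E\{A^k_{ij}(1)A^{k'}_{i'j'}(1)\}$. This rule is used also when $i=i'$. Let $\Pi$ be the transition operator. The larger of the two times decreases at each step. Two ancestral lines, explored by always advancing the later one and advancing both at a tie, follow this chain until they occupy the same site.

The pairs of agents seen at successive ties form a finite Markov chain, killed if no further tie occurs. We claim that its substochastic transition matrix $\Theta$ is irreducible. From a tie with agents $(i,i')$, let the first component move to any prescribed agent $j$ along possible links with total lag a large multiple of $d$. This can be done by (\ref{walks}). Meanwhile, let the second component use only self-links of lag $d_{i'}$. Their weights are almost surely positive, so every step has positive probability. We arrive at a tie with agents $(j,i')$. The second agent can be changed in the same way, which proves the claim.

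Therefore either $\Theta$ is stochastic, or the expected number of ties is finite.

\emph{Step 3: the case in which $\Theta$ is stochastic.} Starting from a tie, the two components almost surely coincide infinitely often. The same is then true from any state reachable from a tie. If $(i,j,k)\in\HH$, the state $((i,-d_i),(j,-k))$ is reachable in one step from $((i,0),(i,0))$. So these two sites almost surely have a common ancestor, and Lemma \ref{dual} gives $(i,-d_i)\sim(j,-k)$. By dominated convergence,
\[
\E|x_i^t-x_i^{t-d_i}|\le\sum_{j,k}\bar A^k_{ij}\,\E|x_j^{t-k}-x_i^{t-d_i}|\to0.
\]
Thus the two ends of every possible link are equivalent. By (\ref{walks}), all sites are equivalent.

\emph{Step 4: the case in which the expected number of ties is finite.} We show that $\operatorname{Var}x_i^t\to0$. Put
\[
\xi_i^t=\sum_{j,k}A^k_{ij}(t)\bar x_j^{t-k},\qquad \varepsilon_t=\max_i\operatorname{Var}\xi_i^t\le1.
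\]
Jensen's inequality gives $\operatorname{Var}\xi_i^t\le\sum_{j,k}\bar A^k_{ij}|\bar x_j^{t-k}-\bar x_i^t|^2$. So $\varepsilon_t\to0$ by Step 1 and dominated convergence.

Let $f(v,v')=\E\{x(v)x(v')\}$ and $\bar f(v,v')=\bar x(v)\bar x(v')$. These functions agree when both sites are initial. At all other pairs $f=\Pi f$, because the weights at the later time are independent of all earlier values. At such pairs also $\bar f=\Pi\bar f$, except at a tie $((i,t),(i',t))$, where
\[
\Pi\bar f-\bar f=\operatorname{Cov}(\xi_i^t,\xi_{i'}^t)\le\varepsilon_t.
\]
Iterate the identity $f-\bar f=\Pi(f-\bar f)+(\Pi\bar f-\bar f)$ from the pair $((i,t),(i,t))$ until both sites are initial. This takes at most $t$ steps and gives
\[
\operatorname{Var}x_i^t\le\sum_{n=0}^{t-1}u_n\varepsilon_{t-n},
\]
where $u_n$ is the probability of a tie at time $t-n$. The numbers $u_n$ do not depend on $t$ and are summable. So the right side tends to $0$. Together with Step 1, this shows that all sites are equivalent.

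\emph{Step 5: agents that are not roots.} Steps 1--4 apply to the closed subsystem of roots, so all root sites are equivalent. Let $Z$ be the first site on the line of $(i,t)$ that is initial or belongs to a root. Iterating (\ref{sys}) gives $x_i^t=\E\{x(Z)|\F\}$. Fix a root $i_0$. For $n<t$, let $W$ be the set of root sites with times in $(t-n,t]$. Then
\[
\E|x_i^t-x_{i_0}^t|\le2\,\PP\{Z\notin W\}+\sum_{z\in W}\E|x(z)-x_{i_0}^t|.
\]
For fixed $n$, the sum tends to $0$ as $t\to\infty$. The probability does not depend on $t>n$, and it tends to $0$ as $n\to\infty$ because the line almost surely reaches a root. \qed

\subsection{Proof of Corollary \ref{stat}}
(i) Here $P=1$ and all $d_i=1$. Stationarity gives $\mathbf B$. The ergodic theorem gives $L^{-1}\sum_{t\le L}A(t)\to\bar A$, and hence $\mathbf C$. If $\Phi(0,0)<\infty$, then $\Phi(0,r)\to0$ by dominated convergence. Since $\Phi(s,r)$ has the law of $\Phi(0,r)$, condition $\mathbf D$ holds. Apply Theorem \ref{main}.

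(ii) When the weights are bounded below, $\Phi(0,0)<\infty$ exactly when $\ell(t)<t$ for all large $t$. If this holds almost surely, it holds for every time shift of the process. It is therefore equivalent to $t-\ell(t)\to\infty$ almost surely. Sufficiency now follows from (i). The delay condition is necessary by Lemma \ref{nec}, and the spanning tree is necessary as in Section 5.6.

For the rate, take $\varepsilon=\kappa/2$ in the proof of Theorem \ref{main}, so that $\Phi(s,R)=0$ on $H'_s$. By the ergodic theorem, the times at which $H'_s$ holds have positive density. At these times $\PP\{M_s|\F\}\ge\gamma^{mK}$ and $\PP\{N_s|\F\}=1$. The last paragraph of Section 5.1 then gives exponential decay of $e(t)$. \qed

\section{Conclusions}

For adapted networks with uniformly positive self-links and a uniform spanning tree condition in conditional mean, summability is the exact requirement on a monotone, time-uniform tail bound that guarantees almost sure convergence. Passing from agents to phases treats instantaneous and unequally delayed self-links in one theorem. For i.i.d.\ switching, convergence from all bounded histories requires finite mean delays at the roots, whereas mean square synchronization in the presence of self-links requires no moment at all. One case is left open. We have no exact criterion for almost sure consensus in i.i.d.\ networks with arbitrarily small weights in which an agent that is not a root has infinite mean delay.

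\end{document}
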